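# HOW MANY ORDER STATISTICS DOES A MINIMAX ESTIMATOR OF THE EXTREME VALUE INDEX NEED?

Claude

*Autonomous unpublished manuscript*

A positive extreme value index is estimated under zero-one loss from $n$ i.i.d. observations, when the von Mises function differs from its limit by at most a known envelope $At^\rho$, $\rho>0$. The usual rate optimal estimators use $O(n^{2\rho/(2\rho+1)})$ upper order statistics. We prove that no estimator with this property is asymptotically minimax. To come within $\varepsilon$ of the asymptotic minimax risk, $n^{2\rho/(2\rho+1)}$ has to be multiplied by a factor lying between two positive powers of $\log(1/\varepsilon)$. It also follows that neither of the risk bounds of Drees (2001) is ever sharp, and that kernel estimators based on this many order statistics, including the Hill estimator, are uniformly dominated in the limit by an explicit modification.

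*AMS subject classifications.* Primary 62C20, 62G32; secondary 62C15, 62G15.

*Key words and phrases.* Extreme value index, Hill estimator, minimax risk, sample fraction, white noise, zero-one loss.

## 1. Introduction.

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of an i.i.d. sample from a heavy-tailed distribution function $F$. Fix $A,\rho>0$ and $0<\gamma_-<\gamma_+<\infty$, and denote by $\mathscr F$ the set of all $F$ such that

$$F^{-1}(1-t)=t^{-\gamma}\exp\Big(\int_t^1\frac{\eta(s)}s\,ds\Big),\qquad \gamma_-\le\gamma\le\gamma_+,\quad |\eta(t)|\le At^\rho,\quad 0<t\le1. \tag{1.1}$$

The parameter of interest is the extreme value index $\gamma=\gamma(F)$. Put

$$m_n:=A^{-2/(2\rho+1)}n^{2\rho/(2\rho+1)},\qquad d_n:=m_n^{-1/2},\qquad t_n:=m_n/n,$$

so that $d_n=At_n^\rho$. The best uniform rate of convergence is $d_n$, and the estimator of Hill (1975) attains it with a constant multiple of $m_n$ order statistics [Hall and Welsh (1984), Drees (1998)].

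Drees (2001) refined this result by studying the maximal probability of an error larger than $ad_n$, for fixed $a>0$. He showed that local experiments converge to a white noise model and applied the methods of Donoho and Liu (1991) and Donoho (1994) to it. One-dimensional submodels gave a lower bound $R_{\rm low}$ on the asymptotic minimax risk. Affine procedures gave an upper bound $R_{\rm aff}$, attained by an estimator based on $O(m_n)$ order statistics.

Part of his motivation was that the efficiency bounds of Falk (1995) and Marohn (1997) concern estimators which use too few order statistics and can be beaten by using more. We ask whether the same objection applies at the order $m_n$. Affine theory suggests that it does not: the optimal kernel has compact support, so beyond a fixed multiple of $m_n$ all observations get weight zero.

To make the question precise, let

$$r_n(k):=\inf_{\hat\gamma_n}\ \sup_{F\in\mathscr F}P_F\{|\hat\gamma_n-\gamma(F)|>ad_n\},$$

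where the infimum extends over all measurable functions of the $k$ largest order statistics. Thus $r_n(n)$ is the unrestricted minimax risk. We show that $r_n(n)$ has a limit $R^*$, and that $r_n(k_n)$ has a limit $R(T)$ if $k_n/m_n\to T\in(0,\infty)$. Our main result is that, for every $a>0$, the function $R$ is *strictly* decreasing on the whole half line, and that

$$\exp(-c_1T^{\rho+1})\le R(T)-R^*\le\exp(-c_2T^{(2\rho+1)/10}) \tag{1.2}$$

for some $c_1,c_2>0$ and all large $T$. So every finite multiple of $m_n$ is too small, but the excess risk decreases faster than any power of that multiple. We also obtain $R_{\rm low}<R^*<R_{\rm aff}$. The exponents in (1.2) do not match, and we do not find $R^*$ in closed form.

Later work on lower bounds for $\gamma$ has mainly dealt with nonasymptotic inequalities [Novak (2014)], adaptive rates [Carpentier and Kim (2015), Boucheron and Thomas (2015)] and honest confidence sets [Sasaki and Wang (2024), Zhou (2026)]. In Gaussian models, Armstrong and Kolesár (2018) bounded the possible gain over affine fixed-length intervals.

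The closest precursor of our negative result is Sacks and Strawderman (1982), who improved on linear minimax estimates under quadratic loss. Here the competitor is an arbitrary estimator, restricted only in the data it may use. The upper bound in (1.2) should be compared with the bounded normal mean. There, a bound $L$ on the parameter lowers the quadratic minimax risk by an amount of order $L^{-2}$ [Levit (1980), Bickel (1981)]. In our model the effect of such a bound is smaller than any power of $L$. To our knowledge, neither inequality in (1.2) was known.

Section 2 identifies $R(T)$ as a minimax risk in a white noise model on $[0,T]$. This risk is analyzed in Section 3. Section 4 gives the consequences for estimators of $\gamma$ and for confidence intervals. The proofs are in Section 5.

## 2. Convergence of restricted minimax risks.

Let $W$ be a standard Brownian motion and let $Q_h$ be the law of

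$$dY(t)=h(t)\,dt+\gamma_+\,dW(t). \tag{2.1}$$

The risk of an estimator $\delta$ of $h(0)$ is $Q_h\{|\delta-h(0)|>a\}$. Estimators in this model may be randomized. We write $\|\cdot\|$ for the $L_2$ norm and $\Phi$ for the standard normal distribution function.

Denote by $\mathscr H(T)$ the set of measurable functions on $[0,T]$ with $|h(t)-h(0)|\le t^\rho$. Denote by $\mathscr H_\rho$ the set of bounded, square integrable functions that satisfy this inequality on $[0,\infty)$. We compare three minimax risks:

- $R^*$ is the minimax risk over $\mathscr H_\rho$ when $Y$ is observed on $[0,\infty)$. This is the limit problem of Drees (2001).
- $R(T)$ is the minimax risk over $\mathscr H(T)$ when $Y$ is observed on $[0,T]$.
- $\underline R(T)$ is defined like $R(T)$, under the additional constraint $|h(0)|\le T^\rho$.

A function that satisfies the last constraint belongs to $\mathscr H_\rho$ once it is extended by $0$, and the observations beyond $T$ are then pure noise. Hence

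$$\underline R(T)\le R^*\le R(T)<1, \tag{2.2}$$

where the strict inequality follows by using the estimator $Y(T)/T$.

**THEOREM 2.1.** *The risk $R(T)$ is continuous in $T\in(0,\infty)$ and, for fixed $T$, in $a$. If $k_n/m_n\to T\in(0,\infty)$, then $r_n(k_n)\to R(T)$. Moreover, for every $T$ and arbitrary estimators $\hat\gamma_n$,*

$$\liminf_{n\to\infty}\sup_{F\in\mathscr F}P_F\{|\hat\gamma_n-\gamma(F)|>ad_n\}\ge\underline R(T).$$

The lower bounds rest on the convergence of experiments established by Drees (2001). For the upper bound we use the scaled log-spacings

$$Z_i:=i\log(X_{n-i+1:n}/X_{n-i:n}).$$

Call $K$ a *kernel* if it is bounded, almost everywhere continuous and compactly supported in $[0,\infty)$, with $\int K=1$. The corresponding estimator of Csörgő, Deheuvels and Mason (1985) is

$$\hat\gamma_n^K:=\sum_iK(i/m_n)Z_i\Big/\sum_iK(i/m_n).$$

The proof shows that $R(T)$ can be approached by scale invariant estimators which are nonlinear functions of finitely many averages of the $Z_i$.

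## 3. The cost of truncation in the white noise model.

We first show that observations beyond $T$ are always useful, however biased they may be. Write $[x]_I$ for the point of an interval $I$ nearest to $x$.

**LEMMA 3.1.** *Let $e$ be a random variable with $P\{e<-a\}\ge p$ and $P\{e>a\}\ge p$, where $p>0$. Let $V\sim\mathscr N(\beta,s^2)$ be independent of $e$, with $|\beta|\le L$. If $B\ge L+s^2\log(2/p)/(2a)$, then*

$$P\big\{\big|[e]_{[V-B,V+B]}\big|>a\big\}\le P\{|e|>a\}-\frac p2\,\Phi(-B/s).$$

The projection can repair an error as soon as an endpoint of $[V-B,V+B]$ enters $[-a,a]$. It can create one only if this endpoint passes through the whole of $[-a,a]$, which is much less likely. In model (2.1), every estimator with maximal risk below $1$ errs on both sides with probabilities bounded away from $0$. This leads to the following result.

**THEOREM 3.1.** *For every $a>0$, the function $R$ is strictly decreasing, and $\underline R(T)<R^*<R(T)$ for all $T\in(0,\infty)$. As $T\to\infty$,*

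$$R(T)-R^*\ge\exp\big(-(2+o(1))\,a\,T^{\rho+1}/\gamma_+^2\big).$$

In the opposite direction, the two outer terms of (2.2) approach each other very quickly.

**THEOREM 3.2.** *There are $c_2,T_0>0$, depending only on $\rho$ and $\gamma_+$, such that for all $a>0$ and $T\ge T_0$,*

$$R(T)-\underline R(T)\le\exp(-c_2T^{(2\rho+1)/10}).$$

The idea is as follows. The risk $\underline R(T)$ would be attainable if we were given a *hint*, that is, a number within $T^\rho$ of $h(0)$ which is independent of the data. A hint can be extracted from a block of data just below $T$. This slightly perturbs the drift on that block and may push it out of $\mathscr H(T)$.

Polynomial extrapolation shows that the damage is compensated if, with a smaller probability, we pull the drift on that block towards $h(0)$. Doing so requires a better hint, which we extract from the preceding block, and so on. After $N$ blocks, the uncompensated part has weight of order $2^{-N}$.

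**REMARK.** The proof of Theorem 3.2 uses only that the loss is a measurable function of the estimation error with values in $[0,1]$. The theorem therefore holds, with the same constants, for every such loss.

## 4. Consequences for estimators of the extreme value index.

Combining the previous two sections answers the question in the title.

**THEOREM 4.1.** *In model* (1.1), *the following statements hold for every $a>0$.*

(i) *$r_n(n)\to R^*$.*

(ii) *For $1\le k_n\le n$, one has $r_n(k_n)\to R^*$ if and only if $k_n/n^{2\rho/(2\rho+1)}\to\infty$.*

(iii) *Let $T_\varepsilon$ be the infimum of all $T$ such that $\lim_n r_n(\lceil Tm_n\rceil)\le R^*+\varepsilon$. There are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$c\,(\log(1/\varepsilon))^{1/(\rho+1)}\le T_\varepsilon\le C\,(\log(1/\varepsilon))^{10/(2\rho+1)}.$$

Next we recall the two bounds of Drees [(2001), Section 3], taken at the noise level $\gamma_+$. Let $h_\xi(t):=(\xi-t^\rho)_+$. Then $R_{\rm low}$ is the supremum over $\xi>0$ of the minimax risks on the segments $\{\lambda h_\xi:|\lambda|\le1\}$. The bound $R_{\rm aff}$ is the maximal risk over $\mathscr H_\rho$ of the minimax affine estimator, which equals $\int h_\xi\,dY/\int h_\xi$ for a certain $\xi$.

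**COROLLARY 4.1.** *For all $a,\rho,\gamma_+>0$, one has $R_{\rm low}<R^*<R_{\rm aff}$.*

**COROLLARY 4.2.** *Let $0<\alpha<1$, and let $\hat\gamma_n$ be based on $O(m_n)$ upper order statistics. Suppose that*

$$\liminf_{n\to\infty}\inf_{F\in\mathscr F}P_F\{|\hat\gamma_n-\gamma(F)|\le ad_n\}\ge1-\alpha.$$

*Then the same inequality holds for some $a'<a$ in place of $a$ and another estimator based on $O(m_n)$ upper order statistics.*

So this class of estimators contains no asymptotically shortest fixed-length confidence interval, at any confidence level.

For kernel estimators the improvement is explicit, and it takes place at all distributions in the model simultaneously.

**THEOREM 4.2.** *Let $K$ be a kernel vanishing outside $[0,T]$. For $w>0$, let $\check\gamma_n$ be the mean of the $Z_i$ with $Tm_n<i\le(T+w)m_n$. Put*

$$p:=\Phi\Big(-\frac{a+\int|K(t)|t^\rho\,dt}{\gamma_-\|K\|}\Big),\qquad B:=(T+w)^\rho+\frac{\gamma_+^2\log(2/p)}{2aw},$$

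*and $\tilde\gamma_n:=[\hat\gamma_n^K]_{[\check\gamma_n-Bd_n,\ \check\gamma_n+Bd_n]}$. Then*

$$\liminf_{n\to\infty}\inf_{F\in\mathscr F}\Big(P_F\{|\hat\gamma_n^K-\gamma|>ad_n\}-P_F\{|\tilde\gamma_n-\gamma|>ad_n\}\Big)\ge\frac p2\,\Phi\Big(-\frac{B\sqrt w}{\gamma_-}\Big).$$

This covers the Hill estimator, for which $K$ is uniform, and the minimax affine kernel $h_\xi/\int h_\xi$. The guaranteed gain is small. This agrees with the numerical finding of Drees (2001) that affine intervals are nearly shortest at the usual confidence levels.

## 5. Proofs.

We begin with two lemmas needed for Theorem 2.1. Write $X_{n-i+1:n}=F^{-1}(1-U_{i:n})$ with uniform order statistics $U_{i:n}$. By Rényi's representation, the variables $E_i:=i\log(U_{i+1:n}/U_{i:n})$, $i<n$, are independent and standard exponential, and

$$Z_i=\gamma E_i+i\int_{U_{i:n}}^{U_{i+1:n}}\frac{\eta(s)}s\,ds. \tag{5.1}$$

Let $b_{n,F}(t):=\eta(t_nt)/d_n$, so that $|b_{n,F}(t)|\le t^\rho$.

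**LEMMA 5.1.** *For every kernel $K$, uniformly in $F\in\mathscr F$,*

$$\frac{\hat\gamma_n^K-\gamma}{d_n}=\int Kb_{n,F}+\gamma m_n^{-1/2}\sum_iK(i/m_n)(E_i-1)+o_P(1).$$

**PROOF.** Let $K$ vanish outside $[0,T]$. Put $J(x):=xK(x)$ and $\nu_n(t):=\#\{i:U_{i:n}\le t_nt\}/m_n$. By (5.1),

$$m_n^{-1/2}\sum_iK(i/m_n)(Z_i-\gamma E_i)=\int J(\nu_n(t))\,b_{n,F}(t)\,\frac{dt}t.$$

With probability tending to $1$ we have $\nu_n(T+1)>T$. On this event, the right-hand side differs from $\int Kb_{n,F}$ by at most

$$\int_0^{T+1}|J(\nu_n(t))-J(t)|\,t^{\rho-1}\,dt.$$

This quantity does not depend on $F$. Its expectation tends to $0$ by dominated convergence, since $\nu_n(t)\to t$ in probability. Finally, $m_n^{-1}\sum_iK(i/m_n)\to1$. □

**LEMMA 5.2.** *The risk $R(T)$ is continuous in $a$. For each $\varepsilon>0$ there are $M\in\mathbb N$ and a continuous function $\Psi:\mathbb R^M\times\mathbb R\to\mathbb R$ with*

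$$\Psi(y_1+x,\dots,y_M+x,z)=\Psi(y_1,\dots,y_M,z)+x$$

*that has the following property. Let $\bar Y_1,\dots,\bar Y_M$ be the means of $dY$ over $M$ equal subintervals of $[0,T]$, and let $\chi_0$ be an independent standard normal variable. Then $\Psi(\bar Y_1,\dots,\bar Y_M,\chi_0)$ has a continuous distribution and risk at most $R(T)+\varepsilon$ for all $h\in\mathscr H(T)$.*

**PROOF.** The first step is a version of the Hunt–Stein argument. For real $x$, let $Y+x$ denote the path $Y(t)+xt$. Put $\bar Y:=Y(T)/T$ and $Y^\circ:=Y-\bar Y$. Write $h=\theta+b$ with $\theta=h(0)$, and let $\bar b$ be the mean of $b$. Then $\bar Y=\theta+\bar b+\zeta$, where $\zeta\sim\mathscr N(0,\gamma_+^2/T)$ is independent of $Y^\circ$. The law of $Y^\circ$ depends only on $b$.

Given an estimator $\delta$, let $V$ be independent and uniform on $[-v,v]$, and define

$$\delta^*:=\bar Y+\psi,\qquad \psi:=\delta(Y^\circ+V)-V.$$

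Its error is $\delta(Y^\circ+V)-(V-\bar b-\zeta)$. Replacing $V$ by $V+\zeta$ changes the law of $(V,\zeta,Y^\circ)$ by at most $E|\zeta|/(2v)$ in total variation. It turns the error into $\delta(Y^\circ+V+\zeta)-(V-\bar b)$. Given $V$, this is the error of $\delta$ at the drift $V-\bar b+b\in\mathscr H(T)$.

Letting $v\to\infty$, we see that $R(T)$ is the infimum of the maximal risks of estimators $\bar Y+\psi(Y^\circ,\chi_0)$, where $\chi_0$ generates all randomization. The risk of such an estimator is $E\Lambda(\bar b+\psi)$, with $\Lambda(x):=P\{|x+\zeta|>a\}$. Since $\Lambda$ is Lipschitz in $(x,a)$, continuity in $a$ follows.

Under $Q_0$, $\psi$ is a limit in probability of continuous functions of $\chi_0$ and finitely many dyadic increments of $Y^\circ$. The convergence is uniform under all $Q_b$, because

$$\int(dQ_b/dQ_0)^2\,dQ_0\le\exp(T^{2\rho+1}/\gamma_+^2).$$

Hence the risks converge uniformly, which gives $\Psi$. Its distribution is continuous because of the independent summand $\zeta$. □

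**PROOF OF THEOREM 2.1.** *Continuity in $T$.* Let $T<T'$. Given $Y$ on $[0,T]$, continue the path to $[0,T']$ with drift $\bar Y$ and fresh noise. For $h\in\mathscr H(T')$, the Kullback–Leibler divergence between $Q_h$ and the law of the continued path is at most

$$(T'-T)\,\frac{4T'^{2\rho}+\gamma_+^2/T}{2\gamma_+^2}.$$

Continuity now follows from Pinsker's inequality and the monotonicity of $R$.

*Upper bound.* Take $T'<T$ and apply Lemma 5.2 on $[0,T']$. Let $\bar Z_j$ be the kernel estimator with the uniform kernel on the $j$th subinterval. Put $q_n:=\lfloor m_n^{1/2}\rfloor$ and

$$\hat\chi_j:=q_n^{-1/2}\sum_{jq_n<i\le(j+1)q_n}(Z_i/\bar Z_1-1),\qquad 0\le j\le M,$$

with any convention if $\bar Z_1=0$.

By (5.1), $|Z_i-\gamma E_i|\le AU_{i+1:n}^\rho E_i$. Also $\bar Z_1=\gamma+O_P(d_n)$ and $q_n^{1/2}d_n\to0$. Therefore $\hat\chi_j=q_n^{-1/2}\sum(E_i-1)+o_P(1)$, uniformly in $F$. As $q_n=o(m_n)$, the $\hat\chi_j$ are asymptotically standard normal and independent of each other and of the sums in Lemma 5.1. Define

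$$y_{n,j}:=\bar Z_j/d_n+\big((\gamma_+^2-\bar Z_1^2)_+M/T'\big)^{1/2}\hat\chi_j,\qquad \hat\gamma_n:=d_n\Psi(y_{n,1},\dots,y_{n,M},\hat\chi_0).$$

For large $n$, this estimator uses only the $k_n$ largest order statistics.

Let $F_n\in\mathscr F$ be arbitrary. Every subsequence has a further subsequence along which $\gamma(F_n)$ and the $M$ block means of $b_{n,F_n}$ converge. The limiting block means are those of some $b\in\mathscr H(T')$ with $b(0)=0$. By Lemma 5.1 and the central limit theorem, $((y_{n,j}-\gamma(F_n)/d_n)_j,\hat\chi_0)$ then converges weakly to $((\bar Y_j)_j,\chi_0)$ under $Q_b$. Lemma 5.2 yields $\limsup r_n(k_n)\le R(T')+\varepsilon$. Now let $\varepsilon\downarrow0$ and $T'\uparrow T$.

*Lower bounds.* For bounded, compactly supported $h$ and large $n$, define $F_{n,h}$ by

$$F_{n,h}^{-1}(1-t)=t^{-\gamma_+}\exp\Big(d_n\int_t^1\frac{h(s/t_n)}s\,ds\Big).$$

If $h\in\mathscr H_\rho$ and $h(0)\le0$, then eventually $F_{n,h}\in\mathscr F$, with index $\gamma_++d_nh(0)$.

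We use two known facts. First, by Corollary 2.1 of Drees (2001), for any estimators and any finite set $\mathscr G$ of such functions that are continuous at $0$,

$$\liminf_{n\to\infty}\max_{h\in\mathscr G}P_{F_{n,h}}\{|\hat\gamma_n-\gamma_+-d_nh(0)|>ad_n\}\ge\inf_\delta\max_{h\in\mathscr G}Q_h\{|\delta-h(0)|>a\}. \tag{5.2}$$

Second, each minimax risk of Section 2 is the supremum of the minimax risks over finite subsets of its parameter set. Indeed, in a dominated experiment the randomized estimators with values in $[-\infty,\infty]$ form a weakly compact set, on which each risk is lower semicontinuous [see Strasser (1985)].

Let $T'>T$ and let $\mathscr G\subset\mathscr H(T')$ be finite. After subtracting a common constant, we may assume $h(0)\le0$ on $\mathscr G$. Choose $S>T'$ with $S^\rho\ge2\max_{\mathscr G}|h(0)|$. Let $h^0$ be the extension of $h$ by $0$, and put

$$h^1:=h^0+h(0)\big(\mathbb 1_{(T',S]}-\mathbb 1_{(S,S^2/T']}\big).$$

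Then $h^1\in\mathscr H_\rho$ and $\int(h^1-h^0)(t)\,dt/t=0$. So, for large $n$, the quantiles $F_{n,h^1}^{-1}(1-t)$ and $F_{n,h^0}^{-1}(1-t)$ agree for $t\le T't_n$.

Since $P\{U_{k_n:n}\le T't_n\}\to1$, an estimator based on $k_n$ order statistics has the same risk under $F_{n,h^1}\in\mathscr F$ as under $F_{n,h^0}$, up to $o(1)$. Apply (5.2) to the functions $h^0$, for which the path on $[0,T']$ is sufficient. Taking the supremum over $\mathscr G$ gives $\liminf r_n(k_n)\ge R(T')$. Now let $T'\downarrow T$.

For the last assertion, take a finite set of functions $h\in\mathscr H(T)$ with $|h(0)|\le T^\rho$. Apply (5.2) to the functions $h^0-T^\rho\mathbb 1_{[0,S]}$, where $S^\rho=2T^\rho$. They belong to $\mathscr H_\rho$ and are nonpositive at $0$, and subtracting a known function does not change the minimax risk. □

**PROOF OF LEMMA 3.1.** At most one endpoint of the interval alters $e$. So the gain is the sum of the gains from replacing $e$ by $\max(e,V-B)$ and by $\min(e,V+B)$. With $V':=V-B$, the first gain is

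$$P\{e<-a\}P\{|V'|\le a\}-P\{|e|\le a\}P\{V'>a\}\ \ge\ pP\{V'\ge-a\}-P\{V'>a\}.$$

For $x\ge-a$, the ratio of the density of $V'$ at $x+2a$ to its density at $x$ is

$$\exp\big(-2a(x+a+B-\beta)/s^2\big)\le\exp\big(-2a(B-L)/s^2\big)\le p/2.$$

Hence the first gain is at least $(p/2)P\{V\ge B-a\}$. By symmetry, the second is at least $(p/2)P\{V\le-B+a\}$. One of these two probabilities is at least $\Phi(-B/s)$. □

**PROOF OF THEOREM 3.1.** Let $\delta$ be based on $[0,T]$ and have maximal risk at most $1-q$, where $q>0$. For $h\in\mathscr H(T)$ and $x>2a$, we have $h-x\in\mathscr H(T)$, and therefore $Q_{h-x}\{\delta<h(0)-a\}\ge q$. The Neyman–Pearson lemma and the limit $x\downarrow2a$ give

$$Q_h\{\delta-h(0)<-a\}\ge p:=\Phi\big(\Phi^{-1}(q)-2a\sqrt T/\gamma_+\big).$$

The same bound holds for $Q_h\{\delta-h(0)>a\}$.

Now let $h\in\mathscr H(T+w)$ with $w>0$. The statistic $\check Y:=(Y(T+w)-Y(T))/w$ is independent of $\delta$. It is normal with variance $\gamma_+^2/w$, and its bias is at most $(T+w)^\rho$ in absolute value. Project $\delta$ onto $[\check Y-B,\check Y+B]$, with

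$$B:=(T+w)^\rho+\frac{\gamma_+^2\log(2/p)}{2aw}.$$

Fix $q<1-R(T)$ and let the maximal risk of $\delta$ tend to $R(T)$. Lemma 3.1 gives

$$R(T+w)\le R(T)-\frac p2\,\Phi(-B\sqrt w/\gamma_+). \tag{5.3}$$

Thus $R$ is strictly decreasing, and $R^*<R(T)$ by (2.2).

For $T\ge1$ take $q=(1-R(1))/2$ and $w=aT^{1-\rho}$. As $T\to\infty$, we have $\log(2/p)\sim2a^2T/\gamma_+^2$ and $B\sim2T^\rho$. Hence $B^2w/(2\gamma_+^2)\sim2aT^{\rho+1}/\gamma_+^2$, and (5.3) gives the asserted bound.

It remains to show that $\underline R(T)<R^*$. Put $L:=T^\rho$, $\xi:=L+3a$ and $q:=(1-R^*)/2$. Let $\delta$ have maximal risk at most $R^*+\varepsilon\le1-q$ over $\mathscr H_\rho$. Then $Q_{h_\xi}\{\delta>L+a\}\ge q$.

Every $h\in\mathscr H(T)$ with $|h(0)|\le L$, extended by $0$, has $\|h\|\le2L\sqrt T$. So

$$Q_h\{\delta>L+a\}\ge p':=\Phi\big(\Phi^{-1}(q)-(\|h_\xi\|+2L\sqrt T)/\gamma_+\big).$$

On this event $\delta$ is certainly wrong. Replace it there by an independent uniform variable on $[-L-a,L+a]$. This shows that $\underline R(T)\le R^*+\varepsilon-p'a/(L+a)$, where $p'$ does not depend on $\varepsilon$. □

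The proof of Theorem 3.2 needs an extrapolation formula whose weights are close to a point mass. Polynomial approximation is a familiar tool for comparing Gaussian mixtures in lower bounds [Lepski, Nemirovski and Spokoiny (1999)]. Here it serves to construct an estimator.

**LEMMA 5.3.** *Let $\zeta\sim\mathscr N(0,1/(16N))$. For all sufficiently large $N$ there are real numbers $\beta_{il}$, $0\le i,l\le N$, with*

$$|\beta_{00}-1|+\sum_{(i,l)\ne(0,0)}|\beta_{il}|\le\tfrac13 \tag{5.4}$$

*and the following property. Let $G:\mathbb R^2\to\mathbb R$ be bounded and smooth. Suppose that $|\partial_x^{N+1}G|$ and $|\partial_y^{N+1}G|$ are bounded by $\kappa^{N+1}\sqrt{(N+1)!}$, where $\kappa:=e^{-1}N^{-3/2}$. Then*

$$\Big|EG(\zeta,-\zeta)-\sum_{i,l}\beta_{il}G(i^2,l^2)\Big|\le e^{-N}.$$

**PROOF.** The Lagrange polynomials for the nodes $0,1,4,\dots,N^2$ are

$$\ell_0(x)=\prod_{k=1}^N\Big(1-\frac x{k^2}\Big),\qquad \ell_i(x)=\frac x{i^2}\prod_{1\le k\le N,\,k\ne i}\frac{k^2-x}{k^2-i^2}\quad(1\le i\le N).$$

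We have $\prod_k(1+|x|/k^2)\le e^{2|x|}$ and

$$\prod_{1\le k\le N,\,k\ne i}\frac{k^2}{|k^2-i^2|}=\frac{2\,(N!)^2}{(N-i)!\,(N+i)!}\le2.$$

Consequently, for all real $x$,

$$|\ell_0(x)-1|+\sum_{i\ge1}|\ell_i(x)|\le\omega(x):=6|x|e^{2|x|}.$$

Put $\beta_{il}:=E\,\ell_i(\zeta)\ell_l(-\zeta)$. The left-hand side of (5.4) is at most $E(2\omega(\zeta)+\omega(\zeta)^2)$, which tends to $0$ as $N\to\infty$.

By Lagrange's remainder formula, the error of interpolation in one variable at a point $x$ is at most

$$\frac{\kappa^{N+1}}{\sqrt{(N+1)!}}\prod_{k=0}^N|x-k^2|\le\kappa^N(N!)^{3/2}\omega(x)\le e^{-N}\omega(x).$$

Interpolating first in $x$ and then in $y$ gives an error of at most $e^{-N}(2\omega(\zeta)+\omega(\zeta)^2)$ at $(\zeta,-\zeta)$. Now take expectations. □

**PROOF OF THEOREM 3.2.** With $s:=\gamma_+^{2/(2\rho+1)}$, the process $s^{-\rho-1}Y(st)$ has noise level $1$ and the same envelope, while $(T,a)$ becomes $(T/s,a/s^\rho)$. So we may assume that $\gamma_+=1$.

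*Step 1: the blocks.* Let $c_\rho:=\rho\min(1,2^{1-\rho})/8$, and let $N$ be the largest integer with

$$16eN^5\le c_\rho^2T^{\rho+1/2}.$$

It suffices to prove that $R(T)\le\underline R(T)+2^{-N}$ for large $T$. Put

$$w:=\frac T{4N},\qquad \Delta:=\frac{c_\rho T^\rho}N,\qquad \mu:=\frac{4N}{w\Delta^2}.$$

Then $\mu=O(N^{-6})$, and for large $T$,

$$2N^2\mu\le1,\qquad 2\mu T^\rho\sqrt w=16c_\rho^{-2}N^{7/2}T^{-\rho-1/2}\le\kappa. \tag{5.5}$$

For $1\le j\le N+1$, let $s_j:=T/2+2(j-1)w$ and $L_j:=s_j^\rho-\Delta$, which is positive for large $T$. For $j\le N$, let $I_j:=[s_j,s_j+w]$. Note that $s_{N+1}=T$, and that the mean value theorem gives

$$(s_j+w)^\rho+\Delta\le L_{j+1}. \tag{5.6}$$

Fix $\bar R\in(\underline R(T),1]$. For an estimator $\delta$ and any bounded drift $h$ on $[0,T]$, define the *surplus*

$$S(\delta,h):=\bar R-Q_h\{|\delta-h(0)|>a\}\in[-1,1].$$

By downward induction on $j$, we construct jointly measurable families of estimators $(\delta_j^c)_{c\in\mathbb R}$, indexed by a hint $c$, such that

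$$S(\delta_j^c,h)\ge-(N+1-j)e^{-N}\quad\text{if }h\in\mathscr H(T)\text{ and }|c-h(0)|\le L_j. \tag{5.7}$$

To start, choose $\delta$ with maximal risk at most $\bar R$ under the constraint $|h(0)|\le T^\rho$. Then $\delta_{N+1}^c(Y):=c+\delta(Y-c)$ satisfies (5.7).

*Step 2: extracting a hint.* Suppose that $\delta_{j+1}^c$ has been constructed, and let the true drift be $h\in\mathscr H(T)$. We use the well-known splitting of a Gaussian observation into independent parts by adding and subtracting noise [see, e.g., Rasines and Young (2023)]. With an independent standard normal variable $\chi$, put

$$U:=\frac1w\int_{I_j}dY+\frac\chi{\sqrt{\mu w}},\qquad dY':=dY-\sqrt{\mu/w}\;\chi\,\mathbb 1_{I_j}\,dt.$$

These are jointly Gaussian and uncorrelated, hence independent.

Denote the law of $U$ by $\pi_j$; it depends on $h$. Its mean is within $(s_j+w)^\rho$ of $h(0)$, and its variance is $(1+1/\mu)/w\le\Delta^2/(2N)$. By (5.6),

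$$\pi_j\{v:|v-h(0)|>L_{j+1}\}\le e^{-N}. \tag{5.8}$$

Define

$$D_j:=\delta_{j+1}^U(Y').$$

This estimator does not require a hint.

*Step 3: pulling the drift inwards.* For a hint $c$, let $g_\pm:=(c\pm\Delta-h)\mathbb 1_{I_j}$, and put

$$h_{x,y}:=h+\mu(xg_++yg_-),\qquad G(x,y):=\int S(\delta_{j+1}^v,h_{x,y})\,\pi_j(dv).$$

Here $\pi_j$ remains the law of $U$ under $h$, and $h_{x,y}(0)=h(0)$.

We have $h_{x,-x}=h+2\mu\Delta x\mathbb 1_{I_j}$. For $\zeta$ as in Lemma 5.3, the variable $2\mu\Delta\zeta$ has variance $\mu/w$. The independence of $U$ and $Y'$ therefore gives

$$S(D_j,h)=EG(\zeta,-\zeta). \tag{5.9}$$

Next let $0\le i,l\le N$ with $(i,l)\ne(0,0)$, and put $\lambda:=\mu(i^2+l^2)\in[\mu,1]$. We show that $G(i^2,l^2)$ is the surplus of an estimator that uses the hint $c$. Define $dY''$ to be $dY$ outside $I_j$, and on $I_j$ let

$$dY'':=(1-\lambda)\,dY'+\mu\big(i^2(c+\Delta)+l^2(c-\Delta)\big)\,dt+d\Xi.$$

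Here $d\Xi$ is independent centered Gaussian noise with covariance operator ${\rm Id}-(1-\lambda)^2({\rm Id}+\mu\Pi)$, where $\Pi$ is the orthogonal projection onto the constants in $L_2(I_j)$. This operator is nonnegative because $(1-\mu)^2(1+\mu)\le1$.

On $I_j$, the noise in $dY'$ has covariance ${\rm Id}+\mu\Pi$. Hence $Y''$ has exactly the law $Q_{h_{i^2,l^2}}$, and it is independent of $U$. Its construction does not involve $h$. So $\delta_{j+1}^U(Y'')$ is an estimator, and its surplus at $h$ is $G(i^2,l^2)$.

By (5.4), there is a probability vector $(q_{il})_{(i,l)\ne(0,0)}$ with $q_{il}\ge3|\beta_{il}|$. Let $\delta_j^c$ draw $(i,l)$ from this distribution and return $\delta_{j+1}^U(Y'')$. Then

$$S(\delta_j^c,h)=\sum_{(i,l)\ne(0,0)}q_{il}G(i^2,l^2). \tag{5.10}$$

Now assume that $|c-h(0)|\le L_j$. For $t\in I_j$, each of $c+\Delta$, $c-\Delta$ and $h(t)$ lies within $t^\rho$ of $h(0)$. Since $h_{i^2,l^2}(t)$ is a convex combination of these three numbers, $h_{i^2,l^2}\in\mathscr H(T)$. The induction hypothesis and (5.8) imply

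$$G(i^2,l^2)\ge-(N+1-j)e^{-N},\qquad 0\le i,l\le N. \tag{5.11}$$

Together with (5.10), this proves (5.7) and completes the construction.

*Step 4: compensation.* Continue to assume that $|c-h(0)|\le L_j$. For a measurable $f$ with $|f|\le1$, differentiation of the Gaussian likelihood ratio gives

$$\Big|\frac{d^m}{dx^m}\int f\,dQ_{h'+xg}\Big|\le\|g\|^mE|H_m(\chi)|\le\|g\|^m\sqrt{m!}$$

for all $h',g\in L_2$ and all $x$, where $H_m$ is the $m$th Hermite polynomial. By (5.5), $\|\mu g_\pm\|\le2\mu T^\rho\sqrt w\le\kappa$. So Lemma 5.3 applies to $G$. With (5.9) and (5.10) it yields

$$\begin{aligned}S(D_j,h)+\tfrac13S(\delta_j^c,h)-\tfrac23G(0,0)\ \ge\ &(\beta_{00}-\tfrac23)G(0,0)\\&+\sum_{(i,l)\ne(0,0)}(\beta_{il}+\tfrac13q_{il})G(i^2,l^2)-e^{-N}.\end{aligned}$$

The coefficients on the right are nonnegative, and their sum is at most $1$. Hence, by (5.11),

$$S(D_j,h)+\tfrac13S(\delta_j^c,h)-\tfrac23\bar S_j\ge-2Ne^{-N}, \tag{5.12}$$

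where

$$\bar S_j:=G(0,0)=\int S(\delta_{j+1}^v,h)\,\pi_j(dv)$$

does not depend on $c$. For arbitrary $c$, the left-hand side of (5.12) is at least $-2$.

*Step 5: telescoping.* For $j\ge2$, integrate (5.12) in $c$ with respect to $\pi_{j-1}$ and use (5.8). For $j=1$, take $c=h(0)$ and put $\bar S_0:=S(\delta_1^{h(0)},h)\le1$. In both cases,

$$S(D_j,h)\ge\tfrac23\bar S_j-\tfrac13\bar S_{j-1}-4Ne^{-N}.$$

Let $D$ be the estimator that uses $D_j$ with probability $2^j/\Sigma$, where $\Sigma:=\sum_{j=1}^N2^j\ge2^N$. The weighted sum telescopes. Since $\bar S_N\ge-e^{-N}$ by (5.7) and (5.8), we obtain

$$S(D,h)\ge\frac{2^{N+1}\bar S_N-2\bar S_0}{3\Sigma}-4Ne^{-N}\ge-\tfrac23\,2^{-N}-(4N+1)e^{-N}\ge-2^{-N}$$

for large $N$ and all $h\in\mathscr H(T)$. Thus $R(T)\le\bar R+2^{-N}$. Finally, let $\bar R\downarrow\underline R(T)$. □

**PROOF OF THEOREM 4.1.** By (2.2) and Theorem 3.2, both $R(T)$ and $\underline R(T)$ tend to $R^*$. If $k_n/m_n\to\infty$, Theorem 2.1 shows that all limit points of $r_n(k_n)$ lie in $[\underline R(T),R(T)]$, for every $T$. This proves (i) and the sufficiency in (ii).

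If $k_n/m_n$ does not tend to infinity, then $k_n\le Tm_n$ along a subsequence, for some $T$. Along it,

$$r_n(k_n)\ge r_n(\lceil Tm_n\rceil)\to R(T)>R^*,$$

by Theorems 2.1 and 3.1. This proves the necessity.

Theorems 3.1 and 3.2 give (1.2). Since $R(T)>R^*$ for all $T$, we have $T_\varepsilon\to\infty$ as $\varepsilon\downarrow0$, and (iii) follows by inverting (1.2). □

**PROOF OF COROLLARY 4.1.** The minimax affine estimator uses only the path on $[0,T]$, with $T=\xi^{1/\rho}$. Every element of $\mathscr H(T)$ extends to an element of $\mathscr H_\rho$. Hence $R_{\rm aff}\ge R(T)>R^*$.

By Theorem 3.1, $R^*>0$. On the segment through $h_\xi$, the unbiased linear estimator has risk $2\Phi(-a\|h_\xi\|/(\gamma_+\xi))$. This tends to $0$ as $\xi\to\infty$, so it is below $R^*/2$ for $\xi>\xi_0$, say. For $\xi\le\xi_0$, the minimax risk on the segment is at most $\underline R(\xi_0^{1/\rho})<R^*$. □

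**PROOF OF COROLLARY 4.2.** By Theorem 2.1, $R(T)\le\alpha$ for some finite $T$. Then $R(2T)<\alpha$ by Theorem 3.1. By continuity, this remains true when $a$ is replaced by some $a'<a$. Now apply Theorem 2.1 with $a'$ and $2T$. □

**PROOF OF THEOREM 4.2.** Let $F_n\in\mathscr F$. By Lemma 5.1, every subsequence has a further subsequence along which the errors of $\hat\gamma_n^K$ and $\check\gamma_n$, divided by $d_n$, converge jointly to independent variables

$$e\sim\mathscr N(\beta_1,\gamma^2\|K\|^2),\qquad V\sim\mathscr N(\beta_2,\gamma^2/w).$$

Here $\gamma\in[\gamma_-,\gamma_+]$, $|\beta_1|\le\int|K(t)|t^\rho\,dt$ and $|\beta_2|\le(T+w)^\rho$. The normalized error of $\tilde\gamma_n$ converges to $[e]_{[V-B,V+B]}$, whose law has no atoms. Lemma 3.1 applies with the stated $p$ and $B$ and gives the assertion. □
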